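# A Short Proof of a Corrected Error Bound for Covariate-Assisted Community Detection in Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xu, Zhen, and Wang (2023) bound the Hamming error of a spectral method for multi-layer networks with node covariates. Their theorem is false as printed, as three counterexamples show. This article corrects its hypotheses and gives a short proof of the same inequality, with a logarithm removed from the rate. Unbalanced communities and layer-specific sparsity are still allowed. For the embedding that the published argument actually analyzes, the proof rests on one variance calculation, and the only added hypothesis is a signal condition that the argument already uses. For the embedding that the method computes, we obtain the same bound under a further condition on the noise.

**KEYWORDS:** Community detection; Multi-layer network; Second moment; Spectral clustering; Stochastic block model

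## 1. Introduction

A multi-layer network records several kinds of links among the same nodes. When the layers share a community structure, pooling them can reveal groups that no single layer shows. Spectral methods for this purpose have been studied by Paul and Chen (2020), Jing et al. (2021), and Lei and Lin (2023). Node covariates are a further source of information, which Binkiewicz, Vogelstein, and Rohe (2017) combined with a single layer.

Xu, Zhen, and Wang (2023), hereafter XZW, append the scaled Gram matrix of the covariates to the adjacency tensor and cluster the leading singular vectors of its unfolding. Their Theorem 1 bounds the resulting Hamming error. Its proof, the only one we know of, passes through six lemmas. It uses a singular subspace perturbation theorem, the matrix Bernstein inequality, and a concentration theorem for sample covariance matrices.

That theorem cannot be proved verbatim, because it is false. Two steps of the argument fail. Their Lemma 3 treats every block matrix as well conditioned, which their assumptions do not ensure. Their Lemma 5 identifies the leading singular space of the observed unfolding with that of its projection on the population Tucker factors, and these spaces can be far apart.

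In this article, we give short proofs of two corrected statements. First, once the signal condition is made explicit, the published inequality holds for the projected embedding, with no restriction on sparsity, noise level, balance, or the number of layers. This is the statement that the published argument supports, and our proof needs no matrix concentration inequality. Second, the inequality holds for the embedding that XZW define, under a further condition on the noise. Here the key observation is that the bias of a squared adjacency matrix is constant on communities, so it vanishes when we project away from the community indicators. In both cases the network's contribution to the rate comes from adding the variances of independent layers.

Several ingredients are borrowed. The clustering step adapts Lei and Rinaldo (2015, Lemma 5.3). The subspace estimates are cases of the residual arguments of Davis and Kahan (1970) and Wedin (1972), derived here directly. One norm bound uses the method of Ahlswede and Winter (2002); Bandeira and van Handel (2016) give sharper bounds of that kind. The closest analysis to our second statement is that of Lei and Lin (2023). They identify the diagonal bias and remove it, which lets them treat sparser layers, and they control the quadratic noise by decoupling. We need no decoupling.

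Section 2 describes the model and the two embeddings, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The results of Section 3 are proved in the Appendix.

### 1.1. Notations

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k(\cdot)$ for the $k$th largest singular value, and $\preceq$ for the positive semidefinite order. Both $a\lesssim b$ and $b\gtrsim a$ mean $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Implied constants are uniform in $n$ and in the layer index.

## 2. Model and Method

### 2.1. Multi-Layer Stochastic Block Model with Covariates

There are $n$ nodes with labels $c_i^*\in[K]$ and membership matrix $Z\in\{0,1\}^{n\times K}$. The communities have sizes $n_1,\dots,n_K$. The smallest, largest, and second largest sizes are $n_{\min}\ge1$, $n_{\max}$, and $n'_{\max}$.

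For $l\in[L]$, the symmetric adjacency matrix $A_l$ has mean $P_l=ZB_lZ^T$, where all entries of $B_l$ are of order $s_l>0$. The entries on and above the diagonals of all layers are independent Bernoulli variables. The covariates are $X=ZM+\Xi\in\mathbb R^{n\times p}$, where $\Xi$ is noise. For a weight $\alpha\ge0$, the additional layer is given by

$$A_{L+1}=\alpha XX^T,\qquad B_{L+1}=\alpha MM^T,\qquad P_{L+1}=ZB_{L+1}Z^T,\qquad s_{L+1}=\alpha .$$

Put $E_l=A_l-P_l$. The mode-1 unfoldings are

$$A=(A_1,\dots,A_{L+1}),\qquad P=(P_1,\dots,P_{L+1}),\qquad E=A-P.$$

As is implicit in the proofs of XZW, $K\ge2$ is fixed, $\|M\|=O(1)$, and $p=O(n)$. The other parameters may vary with $n$.

### 2.2. Two Spectral Embeddings

Let $\Gamma=\operatorname{diag}(\sqrt{n_1},\dots,\sqrt{n_K})$, $U=Z\Gamma^{-1}$, and $\Pi=I-UU^T$, so that $\Pi P=0$. Let $H$ be the $(L+1)\times K^2$ matrix whose $l$th row lists the entries of $B_l$, and let $L_0$ be its rank. Let $V$, with rows $V_l$, have as columns an orthonormal basis of the column space of $H$. Up to rotations, $U$ and $V$ are the population Tucker factors. Put $Q=V\otimes U$.

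We distinguish two $n\times K$ embeddings.

- The **unfolding embedding** $\widehat U$ consists of $K$ leading left singular vectors of $A$. XZW define this embedding in their Section 2.2 and in the proof of their Theorem 1.
- The **projected embedding** $\check U$ consists of $K$ leading left singular vectors of $AQ$. Their Lemmas 5 and 6 control this embedding. It depends on the unknown $Q$, so it is an oracle quantity.

For either embedding $Y$, the labels $\widehat c$ come from a membership matrix $\widehat Z$ and a matrix $\widehat W\in\mathbb R^{K\times K}$ that are $(1+\epsilon)$-optimal for $K$-means:

$$\|\widehat Z\widehat W-Y\|_F^2\le(1+\epsilon)\min_{Z',W'}\|Z'W'-Y\|_F^2 .$$

Rotating $Y$ does not change which labelings are admissible. The Hamming error is

$$\operatorname{Err}(\widehat c,c^*)=\min_\pi\frac1n\#\{i:c_i^*\ne\pi(\widehat c_i)\},$$

where $\pi$ ranges over the permutations of $[K]$.

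## 3. Theory

Let $s^{[L_0]}$ be the $L_0$th largest of $s_1,\dots,s_{L+1}$, and put $\gamma=\sqrt L\,s^{[L_0]}$. XZW make three assumptions.

**Assumption A.** $\sigma_{L_0}(H)\gtrsim\gamma$.

**Assumption B.** The rows $\xi_i$ of $\Xi$ are independent and identically distributed, with mean zero and covariance $\Sigma$. For a constant $C_1$ and all $v\in\mathbb R^p$, we have $\mathbb E\exp(\xi_i^Tv)\le\exp(C_1^2v^T\Sigma v/2)$.

**Assumption C.** $M$ has rank $K$.

To state their claim, write

$$S^2=\sum_{l=1}^{L+1}s_l^2,\qquad m=n\max_{l\le L}s_l,\qquad d=n\sum_{l=1}^Ls_l,\qquad \tau=\|\Sigma\|+\|\Sigma\|^{1/2}.$$

Thus $m$ is the order of a node's expected degree in the densest layer, and $d$ is the order of its expected total degree. Their Theorem 1 asserts that, under Assumptions A–C, clustering $\widehat U$ gives

$$\operatorname{Err}(\widehat c,c^*)\le\frac{C(2+\epsilon)\,n'_{\max}(2n_{\max}S+\delta_n)^2\delta_n^2}{n\,n_{\min}^4S^4},\tag{1}$$

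where

$$\delta_n=O_p(r_n),\qquad r_n=\frac{m\sqrt{d\log n}+\alpha^2n^2\tau}{n_{\min}\gamma}.\tag{2}$$

The missing signal condition is the following.

**Assumption D.** $\sigma_K\big(\sum_{l=1}^{L+1}B_l^2\big)\gtrsim S^2$.

This extends the signal condition of Lei and Lin (2023) to unequal sparsity factors. It is weaker than what XZW use. The proof of their Lemma 3 takes $\sigma_k(\Gamma B_l\Gamma)\asymp n_ks_l$ for all $k$ and $l$. Multiplying over $k$ gives $|\det B_l|\asymp s_l^K$. Since $\|B_l\|\lesssim s_l$, it follows that $\sigma_K(B_l)\gtrsim s_l$ for every $l$, which implies Assumption D. With Assumption D in place, we will not need Assumption C.

The next condition is used only for the unfolding embedding.

**Assumption E.** $\|\Sigma\|=O(1)$, $m\gtrsim1$, and $d+m\log n=o(n_{\min}^2S^2)$.

A deterministic lemma reduces the problem to estimating one number.

**Lemma 1.** *Let $Y\in\mathbb R^{n\times K}$ have orthonormal columns, and put $\theta=\|\Pi Y\|_F$. Every $(1+\epsilon)$-optimal $K$-means solution for $Y$ satisfies*

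$$\operatorname{Err}(\widehat c,c^*)\le8(2+\epsilon)\min(1,\theta)^2 .$$

**Theorem 1.** *Suppose that Assumptions A, B, and D hold, and that either*

*(a) $Y=\check U$; or*

*(b) $Y=\widehat U$ and Assumption E holds.*

*Put $\delta_n=\sqrt K\,n_{\min}S\min(1,\|\Pi Y\|_F)$. Then (1) holds with $C=2$, for every $\epsilon\ge0$ and every $(1+\epsilon)$-optimal solution, and*

$$\delta_n=O_p\Big(\frac{m\sqrt d+\alpha^2n^2\tau}{n_{\min}\gamma}\Big).\tag{3}$$

*In particular, (2) holds.*

In two common settings, the degree conditions in Assumption E need not be checked.

**Corollary 1.** *Suppose that Assumptions A, B, and D hold, $\|\Sigma\|=O(1)$, and $d\gtrsim\log n$. Then (1) and (2) hold for $\widehat U$ in each of the following cases:*

1. *$L=O(\log n)$;*
2. *$s_1=\dots=s_L=s$, $n_{\max}=O(n_{\min})$, and $ns\to\infty$, with $L$ arbitrary.*

For a common sparsity factor, $d\gtrsim\log n$ is the scale $s\gtrsim\log n/(nL)$ considered by XZW. Our argument also covers very sparse layers and unbounded covariate noise, at the cost of two more terms.

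**Corollary 2.** *Suppose that Assumptions B and D hold and $d+(1+m)\log n=o(n_{\min}^2S^2)$. Then (1) holds for $\widehat U$ with*

$$\delta_n=O_p\Big(\frac{(1+m)\sqrt d+\alpha^2n^2(\tau+\tau^2)}{n_{\min}S}\Big).$$

## 4. Counterexamples

In each example, $K=p=2$, $n_1=n_2=n/2$, Assumptions A–C hold, and $r_n=o(nS)$. Hence (1) and (2) would give $\operatorname{Err}=o_p(1)$ for fixed $\epsilon$. In the first two examples, we take optimal $K$-means centers and assign each row to its nearest center, breaking ties by index. Equal rows then receive equal labels.

**Example 1 (Assumption D cannot be dropped).** Let $L=1$, $s_1=1$, and let all entries of $B_1$ equal $1$. Take $M=I_2$, $\alpha=n^{-1/4}$, and $\xi_i=\pm(1/2,-1/2)^T$ with equal probabilities.

The rows of $H$ are $(1,1,1,1)$ and $\alpha(1,0,0,1)$, so $L_0=2$ and $\sigma_2(H)\asymp\alpha=\gamma$. Assumption E holds, $S\asymp1$, and $r_n\asymp n^{3/4}\sqrt{\log n}$.

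In either community, a node has covariate $(1/2,1/2)$ with probability $1/2$. All such nodes have identical rows in $A$, and therefore in $AQ$. Both matrices have rank at least two with probability tending to one, because $V$ is orthogonal and $X^TU=\Gamma+O_p(1)$. These nodes then have identical rows in either embedding and receive one label. Thus $\operatorname{Err}\ge1/4-o_p(1)$ for both embeddings.

**Example 2 (Sparse layers).** Let $\alpha=0$, as in Corollary 2 of XZW, with $M=I_2$ and standard Gaussian covariate noise. Let every $B_l$, $l\le L$, equal $s\begin{pmatrix}2&1\\1&2\end{pmatrix}$, where

$$nsL/\log n\to\infty,\qquad n^2s^2L\to0 .$$

For instance, take $L=\lceil\log^4n\rceil$ and $s=1/(n\log^{5/2}n)$. Then $L_0=1$, Assumption D holds, and $r_n/(nS)\asymp\sqrt{\log n/(nsL)}\to0$.

Put $G=AA^T=\sum_lA_l^2$. Its entries are nonnegative integers, and $\mathbb E\sum_{j\ne i}G_{ij}\le4n^2s^2L\to0$. So all but $o_p(n)$ rows of $G$ vanish off the diagonal. At such a row $i$, an eigenvector with eigenvalue $\lambda$ vanishes unless $G_{ii}=\lambda$.

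For $i\ne j$, condition on all edges except those joining $i$ to nodes of the first community other than $j$. Then $G_{ii}-G_{jj}$ is a constant plus a binomial variable whose variance tends to infinity. Hence $\mathbb P(G_{ii}=G_{jj})\to0$ uniformly in $i\neq j$. There are therefore $o_p(n^2)$ tied pairs, and the most frequent diagonal value occurs $o_p(n)$ times.

It follows that all but $o_p(n)$ rows of $\widehat U$ are zero, so $\operatorname{Err}\ge1/2-o_p(1)$. In contrast, clustering $\check U$ is consistent by Theorem 1(a). The two embeddings therefore cannot be identified. Florescu and Perkins (2016) found this localization mechanism in bipartite block models.

**Example 3 (Unbounded covariate noise).** Let $L=1$, $s_1=1$, $B_1=MM^T=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$, and $\alpha=1/n$. Let $\Xi=n^{3/4}\Psi$, where $\Psi$ has independent uniform signs as entries. Then $L_0=1$, $\gamma=1$, and $r_n\asymp\sqrt{n\log n}$. Assumptions D and E hold, except that $\|\Sigma\|=n^{3/2}$.

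In spectral norm, $n^{-3/2}A=(0,\Psi\Psi^T/n)+o(1)$ and $\Psi^T\Psi/n=I_2+o_p(1)$. Hence $\widehat U\widehat U^T=\Psi\Psi^T/n+o_p(1)$. If $J$ is the projector onto the cluster indicators of a partition, its smallest $K$-means cost is

$$2-\operatorname{tr}(J\widehat U\widehat U^T)=2-\|J\Psi\|_F^2/n+o_p(1),$$

uniformly over partitions. Splitting the nodes by the first column of $\Psi$ costs at most $1+o_p(1)$. A partition with $\operatorname{Err}=o_p(1)$ has $J=UU^T+o_p(1)$, so it costs $2-o_p(1)$, because $\mathbb E\|U^T\Psi\|_F^2=4$. For fixed $\epsilon<1$, no sequence of $(1+\epsilon)$-optimal solutions is consistent.

## 5. Summary

The error bound of XZW fails under Assumptions A–C alone. With the signal condition that their proof uses, it holds for the projected embedding by a second moment calculation. With Assumption E as well, it holds for the unfolding embedding.

We do not claim that Assumption E is the weakest possible. For balanced networks without covariates and $L/\log n\to\infty$, the range $L^{-1/2}\lesssim ns\lesssim1$ lies between Corollary 1 and Example 2 and is not settled here. We also do not analyze the further tensor iterations used in the software of XZW.

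## Appendix

Besides Markov's and Jensen's inequalities, we use three textbook facts.

- Weyl's inequality states that $\sigma_k(Y+Y')\ge\sigma_k(Y)-\|Y'\|$.
- The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. Moreover, $\|Y\|\le2\max u^TYv$, with $u$ and $v$ ranging over such nets (Vershynin 2018, Sections 4.2 and 4.4).
- The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric $Y,Y'$ (Bhatia 1997, Section IX.3).

**Proof of Lemma 1.** We may assume $8(2+\epsilon)\theta^2<1$, since otherwise the bound is at least one. Put $W=\Gamma^{-1}U^TY$, with rows $w_k$. The pair $(Z,W)$ has cost $\theta^2$, so

$$\|\widehat Z\widehat W-ZW\|_F^2\le2(1+\epsilon)\theta^2+2\theta^2=2(2+\epsilon)\theta^2 .$$

Since $(U^TY)^TU^TY=I-Y^T\Pi Y\succeq I/2$, we have for $j\ne k$

$$\|w_j-w_k\|^2\ge\frac12\Big(\frac1{n_j}+\frac1{n_k}\Big)\ge\Big(\frac1{2\sqrt{n_j}}+\frac1{2\sqrt{n_k}}\Big)^2 .$$

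The open balls with centers $w_k$ and radii $1/(2\sqrt{n_k})$ are therefore disjoint. Let $b_k$ count the nodes of community $k$ whose fitted center lies outside the $k$th ball. Then

$$\sum_kb_k/n_k\le4\|\widehat Z\widehat W-ZW\|_F^2\le8(2+\epsilon)\theta^2<1 .$$

Thus $b_k<n_k$, so each ball contains a fitted center. As there are $K$ centers, each ball contains exactly one. Labeling each center by its ball gives $\operatorname{Err}\le\sum_kb_k/n\le8(2+\epsilon)\theta^2$. ∎

**Lemma 2.** *Put $\sigma=\sigma_K(P)$.*

*(i) Under Assumption A, $\gamma\lesssim S$ and $\|V_l\|\lesssim s_l/\gamma$ for $l\in[L+1]$.*

*(ii) Under Assumption B, $\|E_{L+1}\|=O_p(\alpha n\tau)$.*

*(iii) Under Assumption D, $\sigma\gtrsim n_{\min}S$.*

*(iv) For $l\le L$, the matrix $\mathbb EE_l^2$ is diagonal. Its diagonal entries are $O(ns_l)$ and are constant on each community.*

**Proof of Lemma 2.** (i) We have $\gamma\lesssim\|H\|_F\lesssim S$. The $l$th row of $H=V(V^TH)$ gives $\|V_l\|\,\sigma_{L_0}(H)\le\|B_l\|_F\lesssim s_l$.

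(ii) For unit vectors $u,v$ and real $t$, independence gives $\mathbb E\exp(t\,u^T\Xi v)\le\exp(t^2C_1^2\|\Sigma\|/2)$. A union bound over at most $9^{n+p}$ pairs of net points yields $\|\Xi\|=O_p(\sqrt{n\|\Sigma\|})$. Now use $\|E_{L+1}\|\le\alpha(2\|ZM\|\|\Xi\|+\|\Xi\|^2)$ and $\|ZM\|\lesssim\sqrt n$.

(iii) We have $PP^T=\sum_lZB_l\Gamma^2B_lZ^T\succeq n_{\min}Z(\sum_lB_l^2)Z^T$, and $\sigma_K(Z)^2=n_{\min}$.

(iv) The off-diagonal entries vanish by independence. The $i$th diagonal entry is $\sum_j(P_l)_{ij}(1-(P_l)_{ij})$, which is $O(ns_l)$ and depends only on $c_i^*$. ∎

The next lemma is not needed for Theorem 1(a).

**Lemma 3.** *The network layers satisfy*

$$\text{(i)}\quad\mathbb E\Big\|\sum_{l\le L}\Pi A_l^2U\Big\|_F^2\lesssim(1+m^2)d,\qquad\text{(ii)}\quad\mathbb E\|(E_1,\dots,E_L)\|^2\lesssim d+(1+m)\log n .$$

**Proof of Lemma 3.** (i) The matrices $\Pi A_l^2U=\Pi(E_lP_l+E_l^2)U$ are independent. They have mean zero, because $\mathbb EE_l^2$ preserves the column space of $U$ by Lemma 2(iv). Their second moments therefore add, and each is at most

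$$2\|\mathbb EE_l^2\|\,\|P_l\|_F^2+2K\|\mathbb EE_l^4\| .$$

The first term is $O(n^3s_l^3)$.

For the second term, expand $(E_l^4)_{ij}$ over walks of length four. A walk has nonzero mean only if its steps split into two pairs, each pair using a single edge or loop. This forces $i=j$. At most $3n^2$ such walks from $i$ use two distinct edges, and each contributes $O(s_l^2)$. At most $n$ use one edge, and each contributes $O(s_l)$. Hence $\|\mathbb EE_l^4\|\lesssim n^2s_l^2+ns_l$. The total is of order at most $\sum_{l\le L}(ns_l+n^3s_l^3)\le(1+m^2)d$.

(ii) Split each $E_l$ into its upper triangular and strictly lower triangular parts. This writes $(E_1,\dots,E_L)$ as a sum of two matrices, each with independent centered entries. Let $T$ be either one, and let $T'$ be an independent copy. By Jensen's inequality, it suffices to bound $\mathbb E\|T-T'\|^2$.

Let $q_l$ be twice the largest entry of $B_l$, and put $t=1/(1+n\max_{l\le L}q_l)$. A column $x$ of $T-T'$ in layer $l$ has independent symmetric entries in $\{-1,0,1\}$, each nonzero with probability at most $q_l$. By symmetry, $\mathbb E[e^{t\|x\|^2}xx^T]$ is diagonal. Since $e^t-1\le2t$, its entries are at most $q_le^t(1+2tq_l)^n\le e^2q_l$. The inequality $e^{txx^T}\preceq I+te^{t\|x\|^2}xx^T$ then gives

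$$\|\mathbb Ee^{txx^T}\|\le\exp(e^2tq_l).$$

For independent symmetric $Y,Y'$, Golden–Thompson gives $\mathbb E\operatorname{tr}e^{Y+Y'}\le\|\mathbb Ee^{Y'}\|\,\mathbb E\operatorname{tr}e^Y$. Applying this to one column at a time, we obtain

$$\exp\big(t\,\mathbb E\|T-T'\|^2\big)\le\mathbb E\operatorname{tr}\exp\Big(t\sum_xxx^T\Big)\le n\exp\Big(e^2tn\sum_{l\le L}q_l\Big).$$

Take logarithms and divide by $t$. ∎

**Proof of Theorem 1.** Write $\theta=\|\Pi Y\|_F$. Since $n'_{\max}n_{\max}^2\ge n_{\min}^2n/K$, the right side of (1) with $C=2$ is at least

$$\frac{8(2+\epsilon)\delta_n^2}{Kn_{\min}^2S^2}=8(2+\epsilon)\min(1,\theta)^2 .$$

So (1) follows from Lemma 1, and it remains to prove (3).

*(a)* From $VV^TH=H$ and $P_lUU^T=P_l$, we get $PQQ^T=P$. Hence $\sigma_K(PQ)=\sigma$. Write $\check U\Lambda=AQR$, where $\Lambda$ holds the $K$ leading singular values of $AQ$ and $R$ holds the corresponding right singular vectors. Multiplying by $\Pi$ gives $\Pi\check U\Lambda=\Pi EQR$. By Weyl's inequality,

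$$(\sigma-\|EQ\|_F)\,\theta\le\|EQ\|_F,\qquad\text{so}\qquad\min(1,\theta)\le\frac{2\theta}{1+\theta}\le\frac{2\|EQ\|_F}{\sigma}.$$

Lemma 2(iii) now gives $\delta_n\lesssim\|EQ\|_F$.

In the sum $EQ=\sum_{l\le L+1}V_l\otimes(E_lU)$, the first $L$ terms are independent and centered. By Lemma 2(i) and (iv),

$$\mathbb E\Big\|\sum_{l\le L}V_l\otimes(E_lU)\Big\|_F^2=\sum_{l\le L}\|V_l\|^2\operatorname{tr}\big(U^T(\mathbb EE_l^2)U\big)\lesssim\sum_{l\le L}\frac{ns_l^3}{\gamma^2}\le\frac{m^2d}{n^2\gamma^2}.$$

The last term has Frobenius norm at most $\sqrt K\|V_{L+1}\|\|E_{L+1}\|=O_p(\alpha^2n\tau/\gamma)$. Markov's inequality gives (3), even with $n$ in place of $n_{\min}$.

*(b)* Put $G=AA^T=\sum_{l\le L+1}A_l^2$. Write $G\widehat U=\widehat U\Lambda$, where $\Lambda$ now holds the $K$ leading eigenvalues of $G$. Then

$$\Pi\widehat U\Lambda=(\Pi GU)U^T\widehat U+(\Pi G\Pi)\Pi\widehat U .$$

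If $\|E\|\le\sigma/4$, then $\sigma_K(\Lambda)\ge9\sigma^2/16$ by Weyl's inequality, and $\|\Pi G\Pi\|=\|\Pi E\|^2\le\sigma^2/16$. In that case, taking Frobenius norms gives $\sigma^2\theta\le2\|\Pi GU\|_F$.

By Lemma 2(iii), Lemma 3(ii), and Assumption E, we have $\|(E_1,\dots,E_L)\|^2\le\sigma^2/32$ with probability tending to one. On this event, either $\|E\|\le\sigma/4$ or $\|E_{L+1}\|^2>\sigma^2/32$. In both cases,

$$\sigma^2\min(1,\theta)\le2\|\Pi GU\|_F+32\|E_{L+1}\|^2 .$$

Lemma 3(i) bounds the network part of $\Pi GU$. The covariate part is $\Pi E_{L+1}(P_{L+1}+E_{L+1})U$, where $\|P_{L+1}\|\lesssim\alpha n$. Using Lemma 2(ii) and (iii), we conclude that

$$\delta_n=O_p\Big(\frac{(1+m)\sqrt d+\alpha^2n^2(\tau+\tau^2)}{n_{\min}S}\Big).\tag{4}$$

Since $m\gtrsim1$, $\tau\lesssim1$, and $\gamma\lesssim S$, this implies (3). ∎

**Proof of Corollary 1.** Take $\delta_n$ as in Theorem 1. Inequality (1) is deterministic, so only (2) needs proof. Since $\delta_n\le\sqrt K\,n_{\min}S$, it is immediate along any subsequence on which $r_n\gtrsim n_{\min}S$. Passing to subsequences, we may therefore assume $r_n=o(n_{\min}S)$. Then

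$$m\log n\lesssim m\sqrt{d\log n}\le n_{\min}\gamma r_n=o(n_{\min}^2S^2).$$

In case 1, $m\ge d/L\gtrsim1$ and $d\le mL\lesssim m\log n$. In case 2, $m\to\infty$ and $d=nsL=o(n^2s^2L)=o(n_{\min}^2S^2)$. Assumption E holds in both cases, and Theorem 1(b) applies. ∎

**Proof of Corollary 2.** The derivation of (4) uses only Assumptions B and D and the relation $d+(1+m)\log n=o(n_{\min}^2S^2)$. ∎
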